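\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\def\eop{\hfill\rule{2.5mm}{2.5mm}\par\medskip}
\def\pf{\par\smallbreak\noindent {\bf Proof.} \ }
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathsf{H}}

\begin{document}

\title{\textbf{\Large The asymptotic constant for the entropy numbers of isotropic kernels of finite smoothness on high-dimensional spheres}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-30pt}
\begin{center}
\parbox{13cm}{{\small {\bf Abstract:} Let $K$ be an isotropic positive definite kernel on $\Sd$ with Schoenberg coefficients asymptotic to $ck^{-\rho}$. The metric entropy, in the uniform norm, of the unit ball of its Reproducing Kernel Hilbert Space (RKHS) has order $(c/\epsilon^2)^{d/(d+\rho-1)}$. We prove that the lower and the upper asymptotic constants are both $(1+o(1))\frac{e^{\rho-1}}{8(\rho-1)}d^{2-\rho}\ln d$ as $d\to\infty$. For Mat\'ern kernels and similar Gaussian mixtures we determine the entropy numbers up to a factor $1+o(1)$ in a wide preasymptotic range as well. The proof shows that, apart from a set of negligible entropy, the functions of the ball are large only at isolated peaks.}}
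\end{center}

\section{Introduction}\label{intro}

The order of the $\epsilon$-entropy of the classical smoothness classes has been known for a long time (\cite{KT,ET}). Asymptotic constants are much harder to obtain. They are available in Hilbert norms, where the ball is an ellipsoid (\cite{AB}), and for analytic functions, where the choice of the norm does not affect the leading term (see \cite{Finski}). The use of covering numbers in kernel-based learning calls for the uniform norm and for the dependence on the dimension. For the Gaussian kernel these questions were studied in \cite{Kuhn,SF}.

Jord\~ao and Gonzalez \cite{JG,GJ} took up the problem of the asymptotic constant for isotropic kernels on spheres, for geometric and for polynomial decay of the coefficients. In this paper we solve it for polynomial decay in high dimension. To our knowledge, no explicit value of the constant was known in the uniform norm for a multivariate RKHS of finite smoothness, even in a limiting regime.

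We begin with the setting. Let $\Sd$ be the unit sphere of $\mathbb{R}^{d+1}$, $d\geq2$, with normalized surface measure $\sigma$. We write $\tau_d^k$ for the dimension of the space of spherical harmonics of degree $k$, and
$$
N_k:=\sum_{j=0}^k\tau_d^j=\frac{(2k+d)(k+d-1)!}{k!\,d!}.
$$
By Schoenberg's theorem, the continuous isotropic positive definite kernels are the series
\begin{equation}\label{schoenberg}
K(x,y)=\sum_{k=0}^\infty a_kP_k^d(x\cdot y),\qquad a_k\geq0,\quad \sum_k a_k<\infty,
\end{equation}
where $P_k^d$ is the Legendre polynomial, $P_k^d(1)=1$. Let $B_K$ be the unit ball of the RKHS $\mathcal{H}_K$, and let $I_K:\mathcal{H}_K\to C(\Sd)$ be the embedding. The \emph{covering number} $\CC(\epsilon,I_K)$ is the least number of closed balls of $C(\Sd)$ of radius $\epsilon$ needed to cover $B_K$. The \emph{entropy numbers}, taken in base $e$, are
$$
e_n(I_K):=\inf\{\epsilon>0:\ \ln\CC(\epsilon,I_K)\leq n\}.
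$$
We write $f\approx g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants.

Suppose that $a_k\approx ck^{-\rho}$. The bounds in \cite[Theorem 1.2]{JG} have explicit constants, but different powers of $\epsilon$ on the two sides. The correct order is $\epsilon^{-2d/(d+\rho-1)}$, since up to finitely many dimensions $\mathcal{H}_K$ is a Sobolev space (\cite{ET,WW}); the constants in that theory are unspecified. Our first theorem identifies them.

\begin{thm}\label{main1}
Let $K$ be given by (\ref{schoenberg}), with $a_k\approx ck^{-\rho}$ as $k\to\infty$ for some $c>0$ and $\rho>1$. The numbers
$$
\kappa_*(d,\rho):=\liminf_{\epsilon\to0^+}\frac{\ln\CC(\epsilon,I_K)}{(c/\epsilon^2)^{d/(d+\rho-1)}},\qquad
\kappa^*(d,\rho):=\limsup_{\epsilon\to0^+}\frac{\ln\CC(\epsilon,I_K)}{(c/\epsilon^2)^{d/(d+\rho-1)}}
$$
depend only on $d$ and $\rho$, and for each $\rho>1$,
$$
\kappa_*(d,\rho)\approx\kappa^*(d,\rho)\approx\frac{e^{\rho-1}}{8(\rho-1)}\,d^{2-\rho}\ln d,\qquad\mbox{as } d\to\infty.
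$$
\end{thm}

In the second theorem $\epsilon$ is not sent to zero first. It concerns one kernel used in all dimensions. Put $G_u(x,y):=e^{-u|x-y|^2}$ and consider
\begin{equation}\label{mixture}
K=\int_0^\infty G_u\,\psi(u)\,du,\qquad \psi(u)\approx c_0u^{-\nu-1}\quad\mbox{as }u\to\infty,
\end{equation}
where $\psi\geq0$ is a fixed integrable function and $c_0,\nu>0$. The Mat\'ern kernel of smoothness $\nu$ is the case $\psi(u)=u^{-\nu-1}e^{-1/(4u)}/(4^\nu\Gamma(\nu))$. The powered exponential kernels $e^{-|x-y|^{2\nu}}$, $0<\nu<1$, also have this form.

\begin{thm}\label{main2}
Let $K$ be as in (\ref{mixture}), with Schoenberg coefficients $a_k$ on $\Sd$. Define $\ell=\ell(d,n)$ by $N_\ell\leq n<N_{\ell+1}$. Along any sequence of pairs $(d,n)$ with
\begin{equation}\label{regime}
d\to\infty\qquad\mbox{and}\qquad \frac{\ln\ell}{\ln\ln d}\to\infty,
\end{equation}
we have
$$
e_n(I_K)^2\approx\frac{d\,\ln\min\{\ell,d\}}{8n}\sum_{k>\ell}a_k
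\approx\frac{d\,\ln\min\{\ell,d\}}{8n}\cdot\frac{c_0}{\nu}\left(\frac{2d}{\ell(\ell+d)}\right)^{\nu}.
$$
\end{thm}

In particular, for any fixed $\gamma>0$ the formula holds uniformly in $n\geq\exp(d^\gamma)$. Spectral bounds for the uniform entropy of general kernels are given in \cite{Takhanov}, and the spectrum of dot-product kernels is related to learning in the uniform norm in \cite{CLW}. Those works do not give asymptotic equalities of this kind.

The formula has the following meaning. Put $T=\sum_{k>\ell}a_k$ and $w=\frac d2\ln\min\{\ell,d\}$. Using only degrees above $\ell$, a function of $B_K$ can have $T/(4\epsilon^2)$ peaks of height $2\epsilon$, and each peak contributes $w$ to the entropy through its position. Lower peaks are more numerous, but it is enough to know their signs, and this costs only $o(w)$ per peak. The main difficulty is to prove that nothing except isolated peaks contributes. This fails for general kernels (see Section \ref{comments}). It holds here because the variance of $K$ is spread over a range of scales $u$.

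In Section \ref{rkhs} we collect what is needed about RKHSs and the coefficients of (\ref{mixture}). Section \ref{finite} contains the main step, a sharp upper bound for Gaussian mixtures on finite sets. Theorems \ref{main2} and \ref{main1} are proved in Subsections \ref{proof2} and \ref{proof1}, respectively. Section \ref{comments} discusses the constant and the assumptions.

\section{The RKHS and the coefficients of Gaussian mixtures}\label{rkhs}

We write $K\preceq K'$ if $K'-K$ is positive definite. For an isotropic kernel, $K(1)$ denotes the value on the diagonal, and $K^{\leq L}$, $K^{>L}$ denote the parts of (\ref{schoenberg}) with $k\leq L$ and $k>L$. We use the following facts from \cite{Aron} without further mention:
\begin{enumerate}
\item[r1.] $B_{tK}=\sqrt t\,B_K$, and $B_K\subset B_{K'}$ if $K\preceq K'$;
\item[r2.] $B_{K_1+\dots+K_r}=\{f_1+\dots+f_r:\ \sum_i\|f_i\|_{K_i}^2\leq1\}$.
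\end{enumerate}

The Schoenberg coefficients of $G_u$ are (\cite[\S10.23]{DLMF})
\begin{equation}\label{bessel}
a_k(u)=\tau_d^k\,\Gamma\Big(\frac{d+1}2\Big)u^{-(d-1)/2}e^{-2u}I_{k+(d-1)/2}(2u),
\end{equation}
and they sum to $1$. The Bessel function $I_\alpha(2u)$ decreases in $\alpha\geq0$ (\cite[\S10.37]{DLMF}), so $a_k(u)/\tau_d^k\leq1/N_k$. Hence
\begin{equation}\label{HS}
\int_{\Sd}G_u^{>L}(x,y)^2\,d\sigma(y)=\sum_{k>L}\frac{a_k(u)^2}{\tau_d^k}\leq\frac1{N_L}.
\end{equation}

Put $\omega_k:=k(k+d-1)/(2d)$. We differentiate $e^{2u(t-1)}=\sum_ka_k(u)P_k^d(t)$ at $t=1$ and obtain
\begin{equation}\label{moments}
\sum_ka_k(u)\prod_{i=0}^{j-1}\frac{(k-i)(k+d-1+i)}{d+2i}=(2u)^j,\qquad j=1,2,\dots.
\end{equation}
For $j=1,2$ this says that, with respect to the weights $a_k(u)$, the sequence $\omega_k$ has mean $u$ and variance $2u^2/d+u/2$. By Chebyshev's inequality, for each $\eta>0$,
\begin{equation}\label{cheb}
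\sup_{u\geq(1+\eta)\omega_L}G_u^{\leq L}(1)\to0\qquad\mbox{as } L,d\to\infty.
\end{equation}

\begin{prop}\label{tails}
Let $K$ be as in (\ref{mixture}) and $T(u):=\int_u^\infty\psi$. There is $C$ depending only on $\psi$ such that $\sum_{k\geq L}a_k\leq C\omega_L^{-\nu}$ for all $L\geq1$ and all large $d$. Moreover, as $L,d\to\infty$,
$$
\int_0^{\omega_L}G_u^{>L}(1)\psi(u)\,du=o(\omega_L^{-\nu})\qquad\mbox{and}\qquad\sum_{k>L}a_k\approx T(\omega_L)\approx\frac{c_0}{\nu}\omega_L^{-\nu}.
$$
\end{prop}

\pf Fix an integer $j>\nu$. The products in (\ref{moments}) are non-negative and non-decreasing in $k$. So for $L\geq2j$,
$$
\sum_{k\geq L}a_k(u)\leq(1-j/L)^{-j}(1+2j/d)^j(u/\omega_L)^j.
$$
Also, $\int_0^U(u/U)^j\psi(u)\,du\approx c_0U^{-\nu}/(j-\nu)$ as $U\to\infty$. Using this for $u\leq\omega_L$, and the bound $1$ for $u>\omega_L$, we get the first claim, which is trivial for $L<2j$. Since $j$ is arbitrary, we also get the second. The third follows from the second and (\ref{cheb}). \eop

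Finally, $N_{k+1}/N_k\geq1+(d-1)/(k+1)$. It follows that $N_k/k$ is non-decreasing for $k\geq1$ and $d\geq3$. It also follows that, under (\ref{regime}) and for fixed $\eta\in(0,1)$,
\begin{equation}\label{gap}
n/N_{\lfloor(1-\eta)\ell\rfloor}\quad\mbox{and}\quad N_{\lceil(1+\eta)\ell\rceil}/n\quad\mbox{grow faster than any power of }d.
\end{equation}
Indeed, both ratios are at least $\exp(c_\eta\min\{\ell,d\})$ with $c_\eta>0$, and $\min\{\ell,d\}/\ln d\to\infty$.

\section{Estimates for the covering numbers on finite sets}\label{finite}

We start with a general estimate. Its second part is the Maurey--Carl--Pajor bound (\cite{CP}), and the proof is the usual Gaussian argument (compare \cite{KL}).

\begin{lem}\label{gauss}
Let $E$ be a Euclidean space, $t>0$, $M\geq1$ and $\beta=\ln(e+t^2M)$. There is a random vector $\xi\in E$ such that, for every set $Y$ of at most $M$ vectors of norm at most $1$ and every $\|f\|\leq1$,
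$$
\PP\Big(\max_{y\in Y}|\langle\xi-f,y\rangle|\leq t\Big)\geq e^{-(\beta+2)/t^2}.
$$
Consequently, the unit ball of $E$ contains a $2t$-net for the seminorm $\max_{y\in Y}|\langle\cdot,y\rangle|$ with at most $e^{(\beta+2)/t^2}$ points.
\end{lem}

\pf Let $\xi$ be centered Gaussian with covariance $t^2/(2\beta)$ times the identity. Shifting a symmetric set by $f$ multiplies its probability by at least $e^{-\beta/t^2}$. By \v{S}id\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Here that product is at least $(1-e^{-\beta})^M\geq e^{-2/t^2}$. For the last claim, points at distance greater than $2t$ give disjoint events. \eop

In the rest of this section an integer $\Lambda\geq2$ is fixed, and we consider a sequence of data $(X,\epsilon,w,R,J,m_i)$ whose index is suppressed. Here $X$ is a finite subset of a Euclidean space, carrying the kernel
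\begin{equation}\label{discrete}
G=\sum_{i=J}^{\Lambda J}m_iG_{i/J},\qquad0\leq m_i\leq\Lambda/J,\quad\sum_im_i\leq1.
\end{equation}
We assume that
\begin{enumerate}
\item[A1.] $\epsilon\to0$, $w\to\infty$ and $|X|\leq\epsilon^{-2}e^{(1+o(1))w}$;
\item[A2.] $R^2/\ln w\to\infty$, and each closed ball of radius $2R$ contains at most $e^{o(w)}$ points of $X$;
\item[A3.] $J\to\infty$ and $J=o(w)$.
\end{enumerate}

\begin{prop}\label{quarter}
Let $0<\eta\leq1/10$. Under A1--A3, the ball $B_G$ can eventually be covered by $\exp\big((\frac14+4\eta)w/\epsilon^2\big)$ balls of $\ell_\infty(X)$ of radius $(1+2\eta)\epsilon$.
\end{prop}

For $u>0$, let $v_x^u$, $x\in X$, be unit vectors with Gram matrix $G_u$, spanning a Euclidean space $E_u$. The vectors $v_x=\bigoplus_i\sqrt{m_i}\,v_x^{i/J}$ of $E=\bigoplus_iE_{i/J}$ have Gram matrix $G$. The elements of $B_G$ are the functions $f(x)=\langle f,v_x\rangle$ with $f\in E$, $\|f\|\leq1$.

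\subsection{A decomposition of the kernel}

The next lemma is the only place where the condition $m_i\leq\Lambda/J$ is used. It splits $v_x$ into a part of low rank, a small part, and a part with very weak correlations at large distances.

\begin{lem}\label{split}
Let $0<\theta<1$. There are $\tau_0,C>0$, depending only on $\theta$ and $\Lambda$, and for $J\geq1/\tau_0$ a Euclidean space $\tilde E\supset E$, with the following property. For every probability measure $\pi$ on $X$ and every $\lambda>0$ we can write $v_x=l_x+s_x+b_x$ in $\tilde E$, so that
\begin{enumerate}
\item[(i)] the vectors $l_x$ span a space of dimension at most $CJ/\lambda$, and $\|l_x\|\leq1$;
\item[(ii)] $\|s_x\|^2\leq\theta^3$ for all $x\in X$;
\item[(iii)] $\int\langle b_x,a\rangle^2d\pi(x)\leq\lambda$ for every unit vector $a$;
\item[(iv)] $|\langle b_x,b_y\rangle|\leq e^{-\tau_0|x-y|^2}h(x,y)$, where $0\leq h\leq1$ and $\iint h^2\,d\pi\,d\pi\leq\lambda$.
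\end{enumerate}
\end{lem}

\pf Let $\tau_0=\theta^3/(4\Lambda)$, $\gamma=\theta^3/(4\Lambda^2)$ and $\tau=\lceil\tau_0J\rceil/J\in[\tau_0,2\tau_0]$. For $0<u\leq\Lambda$ put $\lambda_u=\lambda\gamma^{2(\Lambda-u)/\tau}$. Then $\lambda_{u-\tau}=\gamma^2\lambda_u$ and $\gamma^{2\Lambda/\tau_0}\lambda\leq\lambda_u\leq\lambda$. The operator $\Sigma_u=\int\langle\cdot,v_x^u\rangle v_x^u\,d\pi(x)$ has trace $1$. Let $\Pi_u$ be its spectral projection for the eigenvalues greater than $\lambda_u$. It has rank at most $1/\lambda_u$, and $\Pi_u\preceq\Sigma_u/\lambda_u$.

Let $u=i/J\in[1,\Lambda]$. Since $G_u=G_{u-\tau}G_\tau$, we may regard $E_u$ as a subspace of $E_{u-\tau}\otimes E_\tau$, with $v_x^u=v_x^{u-\tau}\otimes v_x^\tau$. With the projection $\Theta=(I-\Pi_{u-\tau})\otimes I$, define
$$
l_x^u=\Pi_uv_x^u,\qquad b_x^u=\Theta v_x^u,\qquad s_x^u=(I-\Theta)v_x^u-\Pi_uv_x^u.
$$
Let $l_x,s_x,b_x$ be the direct sums of these vectors with the weights $\sqrt{m_i}$. Then (i) holds.

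We have $\langle b_x^u,b_y^u\rangle=h_u(x,y)G_\tau(x,y)$, where $h_u(x,y)=\langle(I-\Pi_{u-\tau})v_x^{u-\tau},v_y^{u-\tau}\rangle$. As an operator on $L^2(\pi)$, the kernel $h_u$ is positive, with trace at most $1$ and norm at most $\lambda_{u-\tau}$. So $\iint h_u^2\,d\pi\,d\pi\leq\lambda$, and (iv) holds with $h=\sum_im_i|h_{i/J}|$.

Entrywise multiplication by $G_\tau$ preserves positivity of matrices and fixes the identity matrix. Hence $h_uG_\tau$ also has norm at most $\lambda_{u-\tau}$ on $L^2(\pi)$. Summing over $i$, the kernel $\langle b_x,b_y\rangle$ has norm at most $\lambda$, which is (iii). The same bound says that $\|\Theta\Sigma_u\Theta\|\leq\lambda_{u-\tau}$, and therefore
$$
\|\Pi_u\Theta\|^2=\|\Theta\Pi_u\Theta\|\leq\lambda_{u-\tau}/\lambda_u=\gamma^2.
$$
Fix $x$ and put $\delta_u=\|\Pi_uv_x^u\|^2\in[0,1]$. Expanding the square,
$$
0\leq\|s_x^u\|^2=\delta_{u-\tau}-\delta_u+2\langle\Theta v_x^u,\Pi_uv_x^u\rangle\leq\delta_{u-\tau}-\delta_u+2\gamma.
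$$
The sum over $u=i/J$ telescopes, and we obtain
$$
\|s_x\|^2\leq\frac\Lambda J\sum_{i=J}^{\Lambda J}\big(\delta_{i/J-\tau}-\delta_{i/J}+2\gamma\big)\leq\Lambda\tau+2\gamma\Lambda^2\leq\theta^3.
$$
\eop

\subsection{Measures with no clusters}

Let $X^\pm=X\times\{-1,1\}$. For $z=(x,\varsigma)\in X^\pm$ put $v_z=\varsigma v_x$, and for a measure $\mu$ on $X^\pm$ put $v(\mu)=\int v_z\,d\mu(z)$. We use the same notation for $l,s,b$. For $Y\subset X$ we write $\mu(Y)$ for $\mu(Y\times\{-1,1\})$.

Let $\mathcal{D}_q$ be the convex set of probability measures on $X^\pm$ which give mass at most $1/q$ to every closed ball of radius $R$. We call a subset of $X$ \emph{separated} if its mutual distances exceed $2R$. The uniform measure on $q$ separated points, with any signs, belongs to $\mathcal{D}_q$.

The vector $v(\mu)$ may be much longer than $q^{-1/2}$, because of correlations between distant points. We show that the excess can be described with little information. Below, $\HH$ is the Shannon entropy. Conditioning on samples in order to decorrelate pairs is the pinning argument of \cite{Montanari,RT}.

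\begin{lem}\label{key}
Let $q\asymp\epsilon^{-2}$, and let $\mu$ be a random element of $\mathcal{D}_q$ taking finitely many values. There is a discrete random variable $W$, on an extension of the probability space, such that
$$
\HH(W)=o(qw)\qquad\mbox{and}\qquad\E\big\|v(\mu)-\E[v(\mu)\,|\,W]\big\|^2\leq\frac{1+o(1)}q.
$$
\end{lem}

\pf Fix $0<\theta<1$ and let $N=\lceil\theta q\rceil$. Given $\mu$, let $z_1,z_2,\dots$ be independent with law $\mu$. Since the atoms of $\mu$ are at most $1/q$, the numbers $\HH_j=\HH(z_{j+1}|z_1,\dots,z_j)$ lie in $[\ln q,\ln(2|X|)]$. By A1 this interval eventually has length at most $2w$. By exchangeability, $\HH_j-\HH_{j+1}$ is the mutual information of $z_{j+1}$ and $z_{j+2}$ given $z_1,\dots,z_j$. Choose $j<N$ for which it is at most $2w/N$.

Let $W_1$ be the multiset $\{z_1,\dots,z_j\}$; the order of the samples gives no further information on $\mu$. Put $\pi=\E[\mu|W_1]\in\mathcal{D}_q$ and $\pi_2=\E[\mu\otimes\mu|W_1]$. In terms of relative entropy,
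\begin{equation}\label{pin}
\E\,\mathrm{KL}(\pi_2\,\|\,\pi\otimes\pi)\leq2w/N.
\end{equation}
For each value of $W_1$, apply Lemma \ref{split} to the marginal of $\pi$ on $X$, with $\lambda=\theta^2/q$.

We first bound $b(\mu)$. Let $\phi(z,z')=\langle b_z,b_{z'}\rangle$ if the underlying points are at distance greater than $R$, and $\phi(z,z')=0$ otherwise. By (iv), $|\phi|\leq\chi h$ with $\chi=e^{-\tau_0R^2}$, and $\chi w\to0$ by A2. The pairs at distance at most $R$ have mass at most $1/q$, both for $\mu\otimes\mu$ and for $\pi\otimes\pi$. Hence
$$
\E\|b(\mu)\|^2\leq\frac1q+\E\int\phi\,d\pi_2,
$$
while (iii), (iv) and the Cauchy--Schwarz inequality give
$$
\iint\phi\,d\pi\,d\pi\leq\|b(\pi)\|^2+\sqrt{\lambda/q}\leq\lambda+\sqrt{\lambda/q}\leq2\theta/q.
$$
By the variational inequality for relative entropy, and $e^t\leq1+t+t^2$ for $|t|\leq1$,
$$
\int\phi\,d\pi_2\leq\chi\,\mathrm{KL}(\pi_2\|\pi\otimes\pi)+\chi\ln\iint e^{\phi/\chi}d\pi\,d\pi
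\leq\chi\,\mathrm{KL}(\pi_2\|\pi\otimes\pi)+\frac{2\theta}q+\chi\lambda.
$$
With (\ref{pin}) we conclude that $\E\|b(\mu)\|^2\leq(1+2\theta+o(1))/q$.

Next, let $W_2=\hat\mu$ be the empirical measure of $N$ further samples. Then
$$
\E\|s(\mu)-s(\hat\mu)\|^2\leq\theta^3/N\leq\theta^2/q,\qquad\E\|l(\mu)-l(\hat\mu)\|^2\leq1/N.
$$
Let $r=\lceil CJ/\lambda\rceil$, which is $o(qw)$ by A3. Take the coordinates of $l(\mu)-l(\hat\mu)$ in an orthonormal basis of the span of the $l_x$, chosen as a function of $W_1$, and complete them with zeros to length $r$. Round them towards zero to multiples of $\theta/\sqrt{qr}$, and let $W_3\in\mathbb{Z}^r$ be the vector of multipliers. The rounding error has norm at most $\theta/\sqrt q$, and $\E\|W_3\|_1\leq r\theta^{-3/2}$. Since $\sum_{k\in\mathbb{Z}}e^{-|k|}<e$, we have $\HH(W_3)\leq\E\|W_3\|_1+r=o(qw)$.

Each of $W_1,W_2$ takes at most $\binom{2|X|+N}{N}\leq e^{(1+o(1))\theta qw}$ values. So $W=(W_1,W_2,W_3)$ has entropy at most $(2\theta+o(1))qw$. It determines $s(\hat\mu)$, and it determines $l(\mu)$ up to the rounding error. Thus some function of $W$ approximates $v(\mu)$ with root mean square error at most $(1+3\theta+o(1))/\sqrt q$. The conditional expectation does at least as well. We finish by letting $\theta\to0$ slowly along the sequence. \eop

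We now use the duality theorem of Artstein, Milman and Szarek \cite{AMS}. It gives absolute constants $\alpha_0,\beta_0$ such that, if a symmetric convex body $S$ is covered by $M$ Euclidean unit balls, then the Euclidean unit ball is covered by $M^{\beta_0}$ translates of $\alpha_0S^\circ$, where $S^\circ$ is the polar body.

\begin{cor}\label{peaks}
Fix $\eta>0$ and let $Q=\lceil(8\alpha_0/(\eta\epsilon))^2\rceil$. The ball $B_G$ can be divided into $e^{o(w/\epsilon^2)}$ classes so that, for $f,g$ in the same class, the set $\{x\in X:|f(x)-g(x)|>\eta\epsilon\}$ does not contain $Q$ separated points.
\end{cor}

\pf We may assume that $\mathcal{D}_Q$ is not empty. Then $v(\mathcal{D}_Q)$ is a symmetric convex body in its span. Take a maximal subset of it with mutual distances greater than $4/\sqrt Q$, say with $M$ points, and let $\mu$ be random with $v(\mu)$ uniform on this subset. By Lemma \ref{key} and Markov's inequality, $v(\mu)$ can be recovered from $W$ with probability at least $1/2$. Fano's inequality gives $\frac12\ln M\leq\HH(W)+\ln2=o(Qw)$.

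By duality, $B_G$ is covered by $M^{\beta_0}$ sets of diameter at most $8\alpha_0/\sqrt Q\leq\eta\epsilon$ in the seminorm $\sup_{\mu\in\mathcal{D}_Q}\langle\cdot,v(\mu)\rangle$. If $|f-g|>\eta\epsilon$ at $Q$ separated points, the uniform measure on these points, with the signs of $f-g$, shows that $f$ and $g$ are not in the same set. \eop

\subsection{Proof of Proposition \ref{quarter}}

Put $n_0=w/\epsilon^2$. We prove that eventually every finitely supported probability measure $\PP$ on $B_G$ gives mass at least $e^{-(1/4+3\eta)n_0}$ to some ball of radius $(1+\eta)\epsilon$. This is enough. Indeed, by Lemma \ref{gauss} there is an $\eta\epsilon$-net in $B_G$ with $e^{O(n_0)}$ points. Applying the claim repeatedly to the uniform measure on the points not yet covered, we cover the net with $O(n_0)e^{(1/4+3\eta)n_0}$ balls.

Take any sequence of measures $\PP$, and let $f$ have law $\PP$. We condition on several events in turn, keeping the notation $\PP$. An event of probability at least $e^{-t}$ is said to \emph{cost} $t$.

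\smallskip\noindent\emph{Step 1: a reference function.} Let $A=4/\sqrt\eta$. By Lemma \ref{gauss} with $t=A\epsilon/4$, and by Corollary \ref{peaks}, at cost $(\eta+o(1))n_0$ we may assume that there is a fixed $g\in B_G$ such that $\|f-g\|_\infty\leq A\epsilon$ and
$$
\mathcal{E}(f):=\{x:|f(x)-g(x)|>\eta\epsilon\}
$$
does not contain $Q$ separated points. Note that $Q\asymp\epsilon^{-2}$. By A2, any $Q$ balls of radius $2R$ contain together at most $M=Qe^{o(w)}$ points of $X$. In particular $|\mathcal{E}(f)|\leq M$.

\smallskip\noindent\emph{Step 2: the high peaks.} Let $\mathcal{M}(f)$ be a maximal separated subset of $\{x:|f(x)-g(x)|>2\epsilon\}$. It has fewer than $Q$ points, and at cost $\ln Q=o(n_0)$ its cardinality is fixed. Let $\delta=\eta/(Q\epsilon^2)\asymp1$. As in the theory of spread families (\cite{ALWZ}), choose $S\subset X$ maximizing $e^{\delta w|S|}\PP(S\subset\mathcal{M}(f))$, and condition on $S\subset\mathcal{M}(f)$. Comparison with the empty set shows that this costs $\delta wQ=\eta n_0$. Now $\mathcal{M}'=\mathcal{M}(f)\setminus S$ has a fixed cardinality $q$, and by maximality
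\begin{equation}\label{spread}
\PP(S'\subset\mathcal{M}')\leq e^{-\delta w|S'|}\qquad\mbox{for all }S'\subset X.
\end{equation}

\smallskip\noindent\emph{Step 3: counting the high peaks.} We claim that eventually
$$
q\leq q_0:=\frac{1+3\eta}{4\epsilon^2}.
$$
If not, pass to a subsequence on which $q_0<q<Q$. Let $\mu\in\mathcal{D}_q$ be uniform on $\mathcal{M}'$, with the signs of $f-g$. Take $W$ from Lemma \ref{key} and put $\bar\mu=\E[\mu|W]$. Since $g$ is not random and $\|f\|\leq1$,
\begin{equation}\label{count}
2\epsilon\leq\E\langle f-g,v(\mu)\rangle=\E\langle f,v(\mu)-v(\bar\mu)\rangle+\E\langle f-g,v(\bar\mu)\rangle
\leq\frac{1+o(1)}{\sqrt q}+\eta\epsilon+A\epsilon\,\E\bar\mu(\mathcal{E}(f)).
\end{equation}
Let $\zeta=\eta/(4A)$ and $Z=\{x\in X:\bar\mu(\{x\})>\zeta/M\}$. This set is a function of $W$ and has at most $M/\zeta$ points. Moreover,
$$
\E\bar\mu(\mathcal{E}(f))\leq\zeta+\E\bar\mu(Z)=\zeta+\E|\mathcal{M}'\cap Z|/q.
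$$
By Markov's inequality, the values of $W$ having probability at least $e^{-\HH(W)/\zeta}$ carry total probability at least $1-\zeta$. There are at most $e^{o(qw)}$ of them. Let $k=\lceil\zeta q\rceil$. For the fixed set $Z$ attached to any one of these values, (\ref{spread}) gives
$$
\PP(|\mathcal{M}'\cap Z|\geq k)\leq(e|Z|/k)^ke^{-\delta wk}\leq e^{-(\delta-o(1))\zeta qw}.
$$
A union bound yields $\E|\mathcal{M}'\cap Z|/q\leq2\zeta+o(1)$. So the last term of (\ref{count}) is eventually at most $\eta\epsilon$, and $4\epsilon^2(1-\eta)^2q\leq1+o(1)$. This contradicts $q>q_0$, since $(1-\eta)^2(1+3\eta)>1$.

\smallskip\noindent\emph{Step 4: the center.} We condition on the most likely value of $\mathcal{M}'$. By A1 and Step 3 this costs $\ln\binom{|X|}{q}\leq(1+o(1))q_0w$. Now the set $U$ of points of $X$ within distance $2R$ of $\mathcal{M}(f)$ is fixed. We have $|U|\leq M$, and $|f-g|\leq2\epsilon$ outside $U$.

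The set $U\cup\mathcal{E}(f)$ depends on $f$, but it has at most $2M$ points, and $\ln(e+2M\eta^2\epsilon^2)=o(w)$. By the first part of Lemma \ref{gauss} and Fubini's theorem, there is a fixed function $\xi$ on $X$ such that the event
$$
|\xi-f|\leq\eta\epsilon\quad\mbox{on }U\cup\mathcal{E}(f)
$$
costs $o(n_0)$. Define $f_0=\xi$ on $U$, and
$$
f_0=g+\max\{-\epsilon,\min\{\epsilon,\xi-g\}\}\quad\mbox{outside }U.
$$
On this event $\|f-f_0\|_\infty\leq(1+\eta)\epsilon$. This is clear on $U$. Outside $U\cup\mathcal{E}(f)$ it holds because $|f-g|\leq\eta\epsilon$ and $|f_0-g|\leq\epsilon$. On $\mathcal{E}(f)\setminus U$ it holds because the truncation is $1$-Lipschitz and moves the points of $[-2\epsilon,2\epsilon]$ by at most $\epsilon$.

The total cost is at most $\big(2\eta+\frac{1+3\eta}4+o(1)\big)n_0$, which is eventually less than $(\frac14+3\eta)n_0$. \eop

\section{Asymptotic estimates for the covering numbers on the sphere}\label{sphere}

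\subsection{Proof of Theorem \ref{main2}}\label{proof2}

Throughout this subsection (\ref{mixture}) and (\ref{regime}) hold, $\eta>0$ is small and fixed, and $C$ denotes constants depending only on $\psi$. We put
$$
T=T(\omega_\ell),\qquad w=\frac d2\ln\min\{\ell,d\},\qquad R=\ln d.
$$
By (\ref{regime}), $d\ln R=o(w)$ and $n/w\to\infty$. If $\ell\leq d$, then $\omega_\ell\asymp\ell$ and $\ln n=O(d)$. If $\ell>d$, then $\omega_\ell\asymp\ell^2/d$ and $n^{1/d}\asymp\ell/d$. In both cases
\begin{equation}\label{volume}
\omega_\ell^{d/2}=n\,e^{w+O(d)}.
\end{equation}
In view of Proposition \ref{tails}, the theorem follows from the upper estimate in Proposition \ref{upper} and the lower estimate in Proposition \ref{lower}.

\begin{prop}\label{upper}
We have $e_n(I_K)^2\leq(1+o(1))\,Tw/(4n)$.
\end{prop}

\pf Let $\epsilon$ be such that $n_1:=Tw/\epsilon^2$ lies in $[n,4n]$. Put $L=\lfloor(1-\eta)\ell\rfloor$ and $u_1=\omega_L$, so that $T(u_1)\leq(1+C\eta)T$. Let $\Lambda\geq2\nu+2$ be an integer, to be chosen in terms of $\eta$. Splitting the integral (\ref{mixture}) at $u_1$ and $\Lambda u_1$, write $K=K_{\rm lo}+K_{\rm mid}+K_{\rm hi}$.

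\smallskip\noindent\emph{Low degrees.} For $0\leq i\leq\log_2L$, let $K_i$ be the part of $K_{\rm lo}$ with degrees in $(2^{-i-1}L,2^{-i}L]$, degree $0$ being added to the last block. Proposition \ref{tails} gives $K_i(1)\leq C4^{i\nu}T$. For the last block we use here that $u_1\leq L^2\leq4^{i+1}$. The rank of $K_i$ is at most $2^{-i}N_L$.

Cover $B_{K_i}$ by translates of $r_iB_{K_i}$, where $r_i=2^{-i(\nu+1)}/d$. The logarithm of the total number of combinations is at most
$$
\sum_i2^{-i}N_L\ln(3/r_i)=O(N_L\ln d)=o(n),
$$
by (\ref{gap}). The sum of the sets $r_iB_{K_i}$ lies in the unit ball of $\hat K=\sum_i2^{i+1}r_i^2K_i$, and $\hat K(1)=o(T)$. Consequently $B_K$ is covered by $e^{o(n)}$ translates of
$$
\mathcal{F}=B_{K_{\rm mid}}+B_{K_{\rm rest}},\qquad K_{\rm rest}=3\big(\hat K+K_{\rm lo}^{>L}+K_{\rm hi}\big).
$$
By Proposition \ref{tails}, eventually $K_{\rm rest}(1)\leq C\Lambda^{-\nu}T$.

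\smallskip\noindent\emph{Discretization.} The set $\mathcal{F}$ lies in the unit ball of $K'=2(K_{\rm mid}+K_{\rm rest})$. We have $K'(1)\leq CT$, and the coefficients of $K'$ of degree $k>L$ are at most $6a_k$. Let $\alpha=\min\{\nu,1\}/2$. Since $1-P_k^d(x\cdot y)\leq\min\{2,\omega_k|x-y|^2\}\leq2(\omega_k|x-y|^2)^\alpha$, Proposition \ref{tails} and summation by parts give
\begin{equation}\label{holder}
\|K'(\cdot,x)-K'(\cdot,y)\|_{K'}^2\leq CT(u_1|x-y|^2)^\alpha.
\end{equation}

Let $X_i\subset\Sd$ be a maximal set with mutual distances at least $2^{-i}u_1^{-1/2}$. Then $|X_i|\leq(C2^i\sqrt{u_1})^d$. Call $(x,y)\in X_i\times X_{i-1}$ a link of level $i$ if $|x-y|\leq3\cdot2^{-i}u_1^{-1/2}$. By (\ref{volume}) there are at most $4^{d+1}|X_i|\leq ne^{w+Cid}$ such links. By Lemma \ref{gauss} and (\ref{holder}), the increments of the functions of $\mathcal{F}$ over the links of level $i$ can be approximated within $\eta\epsilon2^{-i\alpha/2}$ using at most $\exp(C\eta^{-2}i2^{-i\alpha}n_1)$ possibilities.

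We sum over $i>i_0$, for a large $i_0$ depending only on $\eta$ and $\psi$, and set $X=X_{i_0}$. This divides $\mathcal{F}$ into at most $e^{\eta n_1}$ classes such that, for $f,g$ in one class,
\begin{equation}\label{chain}
\|f-g\|_\infty\leq\max_X|f-g|+2\eta\epsilon.
\end{equation}

\smallskip\noindent\emph{Covering on $X$.} We have $|X|\leq ne^{(1+o(1))w}$. By Lemma \ref{gauss}, $B_{K_{\rm rest}}$ is covered by $\exp(C\eta^{-2}\Lambda^{-\nu}n_1)$ balls of $\ell_\infty(X)$ of radius $\eta\epsilon$. We choose $\Lambda$ so that this number is at most $e^{\eta n_1}$.

Comparing Fourier transforms in $\mathbb{R}^{d+1}$, we see that $G_u\preceq(u'/u)^{(d+1)/2}G_{u'}$ for $u\leq u'$. Hence, with $J=\lceil d/\eta\rceil$ and $T_1=e^\eta T(u_1)$,
$$
K_{\rm mid}\preceq T_1\sum_{i=J+1}^{\Lambda J}m_iG_{u_1i/J},\qquad
m_i=\frac1{T(u_1)}\int_{u_1(i-1)/J}^{u_1i/J}\psi\leq\frac{\nu+o(1)}{J}.
$$
After dilating $X$ by $\sqrt{u_1}$, the sum is of the form (\ref{discrete}). The dilated set has mutual distances at least $2^{-i_0}$, so a ball of radius $2R$ contains at most $(1+2^{i_0+2}R)^{d+1}=e^{o(w)}$ of its points. Thus A1--A3 hold with $\epsilon/\sqrt{T_1}\asymp\sqrt{w/n}$ in place of $\epsilon$. By Proposition \ref{quarter}, $B_{K_{\rm mid}}$ is covered by $\exp((\frac14+C\eta)n_1)$ balls of $\ell_\infty(X)$ of radius $(1+2\eta)\epsilon$.

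With (\ref{chain}), it follows that $\mathcal{F}$ is a union of $\exp((\frac14+C\eta)n_1)$ sets of diameter at most $2(1+4\eta)\epsilon$ in $C(\Sd)$. Each of them is equicontinuous, so it lies in a ball of half that diameter, centered at the mean of its upper and lower envelopes. Therefore
$$
\ln\CC((1+4\eta)\epsilon,I_K)\leq(\tfrac14+C\eta)\,Tw/\epsilon^2.
$$
We take $\epsilon^2=(\frac14+C\eta)Tw/n$ and let $\eta\to0$. \eop

\begin{prop}\label{lower}
We have $e_n(I_K)^2\geq(1-o(1))\,Tw/(4n)$.
\end{prop}

\pf Let $u_0=\omega_\ell$ and $L=\lceil(1+\eta)\ell\rceil$, so that eventually $\omega_L\leq(1+3\eta)u_0$. Define
$$
D=G_{\eta u_0}\int_{(1+5\eta)u_0}^\infty G_{u-\eta u_0}^{>L}\,\psi(u)\,du,\qquad\Phi=D/D(1).
$$
Products of positive definite kernels are positive definite, so $0\preceq D\preceq K$. By (\ref{cheb}), $D(1)\approx T((1+5\eta)u_0)$, and hence $D(1)\geq(1-C\eta)T$. By (\ref{HS}) and Minkowski's inequality,
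$$
|\Phi(x,y)|\leq e^{-\eta u_0|x-y|^2},\qquad\int\Phi(x,y)^2d\sigma(y)\leq4/N_L.
$$
Let $p=\lceil(1+4\eta)n/w\rceil$ and $F=\sum_{a=1}^p\varsigma_a\Phi(\cdot,x_a)$, where the points $x_a\in\Sd$ and the signs $\varsigma_a$ are uniform and independent.

Fix $x\in\Sd$. A cap of chordal radius $r$ has measure at most $r^d$. So by (\ref{volume}), the probability that some $x_a$ lies within $R/\sqrt{u_0}$ of $x$ is at most $pR^du_0^{-d/2}\leq e^{-(1-o(1))w}$. Let $F_0(x)$ be the sum of the terms with $x_a$ farther away, and let $\beta=w/\eta$. These terms have modulus at most $e^{-\eta R^2}\leq1/\beta$. Therefore $\E e^{\pm\beta F_0(x)}\leq\exp(4p\beta^2/N_L)=1+o(1)$, by (\ref{gap}). It follows that
$$
\PP(|F(x)|>\eta)\leq e^{-(1-o(1))w},
$$
and the same bound holds for $F(x_a)-\varsigma_a$. In addition,
$$
\|F\|_K^2\leq\|F\|_D^2=\frac1{D(1)}\Big(p+\sum_{a\neq b}\varsigma_a\varsigma_b\Phi(x_a,x_b)\Big),
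$$
and the last sum has second moment at most $8p^2/N_L$. By Markov's inequality, with probability $1-o(1)$ the sample is \emph{good}, in the sense that
\begin{itemize}
\item $\|F\|_K^2\leq(1+\eta)p/D(1)$;
\item $\sigma\{|F|>\eta\}\leq e^{-(1-\eta)w}$;
\item $|F(x_a)|\geq1-\eta$ for at least $(1-\eta)p$ indices $a$.
\end{itemize}

Fix a good sample, with function $F'$. If $F$ is good and $\|F-F'\|_\infty<1-2\eta$, then at least $(1-\eta)p$ of the points $x_a$ lie in $\{|F'|>\eta\}$. This has probability at most $2^pe^{-(1-\eta)^2wp}$, which is eventually less than $e^{-n}/2$. So there are more than $e^n$ good functions at mutual distances at least $1-2\eta$. Scaling them into $B_K$, we obtain
$$
2e_n(I_K)\geq(1-2\eta)\sqrt{\frac{D(1)}{(1+\eta)p}}\geq(1-C\eta)\sqrt{\frac{Tw}n}.
$$
Since $\eta$ is arbitrary, the proof is complete. \eop

\subsection{Proof of Theorem \ref{main1}}\label{proof1}

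Let $K$ and $\tilde K$ be two kernels as in the theorem, on the same sphere, with constants $c$ and $\tilde c$. For each $\delta>0$ we have $K\preceq(1+\delta)(c/\tilde c)\tilde K+K^{\leq L}$ for some $L$. The unit ball of the finite rank kernel $K^{\leq L}$ has entropy $O(\ln(1/\epsilon))$ at radius $\delta\epsilon$. Letting $\delta\to0$ and exchanging the two kernels, we see that $\kappa_*$ and $\kappa^*$ depend only on $d$ and $\rho$.

We may therefore use the kernel (\ref{mixture}) with $\nu=(\rho-1)/2$, where $\psi(u)=\nu u^{-\nu-1}$ for $u\geq1$ and $\psi(u)=0$ for $u<1$. Poisson's integral for $I_\alpha$ and the beta integral give
$$
\int_0^\infty e^{-2u}I_\alpha(2u)u^{-s-1}du=\frac{4^s\,\Gamma(\alpha-s)\Gamma(s+\frac12)}{\sqrt\pi\,\Gamma(\alpha+s+1)},\qquad0<s<\alpha.
$$
We insert this in (\ref{bessel}) with $s=\nu+(d-1)/2$. The part $u<1$ is negligible as $k\to\infty$, because $e^{-2u}I_\alpha(2u)\leq u^\alpha/\Gamma(\alpha+1)$. Using $\tau_d^k\approx2k^{d-1}/(d-1)!$ and the duplication formula, we find
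$$
a_k\approx c\,k^{-\rho},\qquad c=2\nu\,4^\nu\frac{\Gamma(d/2+\nu)}{\Gamma(d/2)}.
$$
Note that $c\approx2\nu(2d)^\nu$ as $d\to\infty$.

For fixed $d$ and $n\to\infty$ we have $\ell\approx(d!\,n/2)^{1/d}$. Theorem \ref{main2} holds uniformly for $\ell\geq d$. Hence, as $d\to\infty$, both the lower and the upper limit in $n$ of $n^{(d+2\nu)/d}e_n(I_K)^2/c$ are
$$
(1+o(1))\,\frac{d\ln d}{8}\cdot\frac{(2d)^\nu(d!/2)^{-2\nu/d}}{c}=(1+o(1))\,\frac{d\ln d}{16\nu}\Big(\frac ed\Big)^{2\nu}.
$$
Passing from entropy numbers to covering numbers raises these limits to the power $d/(d+2\nu)$. Their logarithms are $O(\ln d)$, so this changes them by a factor $1+o(1)$. Since $2\nu=\rho-1$, the theorem follows. \eop

\section{The size of the constant and the role of the assumptions}\label{comments}

The lower bounds of \cite{JG} come from the determinant inequality
$$
\ln\CC(\epsilon,I_K)\geq\frac12\sum_{k\leq m}\tau_d^k\ln\frac{a_k}{\tau_d^k\epsilon^2}.
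$$
For positive coefficients as in Theorem \ref{main1}, the best choice of $m$ gives the correct power of $\epsilon$, with a constant asymptotic to $\frac12e^{\rho-1}d^{-\rho}$. The true constant is larger by the factor $d^2\ln d/(4(\rho-1))$. Also, Proposition \ref{lower} was proved by constructing a packing. So our results remain true if $\CC(\epsilon,I_K)$ is replaced by the largest number of functions of $B_K$ at mutual distances greater than $2\epsilon$.

The constant $1/4$ in Proposition \ref{quarter} does not follow from A1 and $G(x,x)\leq1$ alone. Let $m=\lceil\epsilon^{-4}\rceil$, $t=\sqrt e\,\epsilon$ and $w=mt^2/2$. A random covering by caps gives a set $X$ of $e^{(1+o(1))w}$ unit vectors of $\mathbb{R}^m$ such that $\max_{x\in X}f\cdot x\geq t|f|$ for all $f$. For the kernel $x\cdot y$ on $X$, a set of uniform diameter $2\epsilon$ then has Euclidean diameter at most $2/\sqrt e$. By the isodiametric inequality, the entropy is at least $m/2=w/(e\epsilon^2)$, and $1/e>1/4$. Lemma \ref{split} is what excludes this behavior for our kernels.

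Two ranges are not covered. We do not determine $\kappa_*$ or $\kappa^*$ in any fixed dimension. We also do not treat degrees $\ell$ bounded by a power of $\ln d$, where the two requirements in A2 can no longer be met by our choice of nets.

\medskip
\noindent\textsc{Keywords}: isotropic kernel; covering numbers; asymptotic constant; Mat\'ern kernel; high dimension

\smallskip
\noindent\textsc{MSC}: 47B06; 41A46; 46E22; 42C10

\end{document}
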